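# The Worst-Case Strength of Cuts with Small Right-Hand Side for Single-Machine Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Hurkens, and Savelsbergh [1995] observed that cuts with right-hand side 1 and 2 remove most of the gap of the time-indexed relaxation of $1|r_j|\sum w_jC_j$ on random instances. We study what such cuts achieve in the worst case, for nonnegative weights and a horizon of at least $\max_j r_j+\sum_j p_j$. Without cuts, the ratio of the optimum to the LP bound can come arbitrarily close to $e/(e-1)>1.58$. We prove that the cuts with right-hand side 1 bring this ratio below $1.45$ on every instance. The best earlier guarantee known to us, with or without these cuts, is $1.6853$. We also prove that a bounded right-hand side never closes the gap: for every fixed $k$, the worst-case ratio is still at least $27/26$ after adding all inequalities that are valid for partial schedules and have integral coefficients and right-hand side at most $k$.

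*Key words:* scheduling, time-indexed formulation, cutting planes, integrality gap, randomized rounding.

## 1 Introduction

In the problem $1|r_j|\sum w_jC_j$, jobs with release dates are to be sequenced on one machine so that the total weighted completion time is minimal. Some of the strongest lower bounds for it come from the time-indexed formulation, which has a variable for each job and each start time (Dyer and Wolsey [1990], Sousa and Wolsey [1992]). Van den Akker, Van Hoesel, and Savelsbergh [1999] characterized the facets with right-hand side 1 and 2 of the polytope of partial schedules; see also Waterer, Johnson, Nobili, and Savelsbergh [2002]. Van den Akker, Hurkens, and Savelsbergh [1995] built a branch-and-cut algorithm on these facets. In their experiments the first class usually removed at least half of the gap, and the second class removed more.

These experiments raise two questions. Do the cuts improve the guarantee that holds for all instances? Would the gap vanish if one went on to right-hand sides 3, 4, and so on? We show that the answers are yes and no, respectively.

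Earlier guarantees do not use the cuts. Constant bounds were obtained by Phillips, Stein, and Wein [1998] and by Hall, Schulz, Shmoys, and Wein [1997]. Goemans, Queyranne, Schulz, Skutella, and Wang [2002] proved that the optimum is at most $1.6853$ times the value of a weaker, preemptive relaxation, and that the worst-case ratio of that relaxation is at least $e/(e-1)$. We adapt their example to the nonpreemptive formulation. Hence no analysis of the formulation without cuts can reach our bound of $1.45$. The problem has a polynomial-time approximation scheme (Afrati et al. [1999]), but this says nothing about the lower bounds on which branch-and-cut relies.

Our upper bound comes from the better of two random schedules. The first is sampled from the LP solution. It is good when the LP value is close to the preemptive bound, and its analysis is where the cuts enter. The second is derived from a preemptive schedule and is good when the LP value is well above the preemptive bound.

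Section 2 states the formulation and the results. Section 3 analyzes the two schedules, Section 4 gives the bad instances, and Section 5 concludes.

## 2 The formulation and its cuts

There are $n$ jobs. Job $j$ has an integral processing time $p_j\ge1$, an integral release date $r_j\ge0$, and a weight $w_j\ge0$; not all weights are zero. Throughout, the horizon satisfies $T\ge\max_jr_j+\sum_jp_j$. Any schedule with real start times can then be shifted to the left into a schedule with integral start times that ends by time $T$. We may therefore use real start times when bounding the optimal value $Z_{IP}$.

The variable $x_{js}$ indicates that job $j$ starts at time $s$, for $s=r_j,\dots,T-p_j$. Variables outside this range are read as zero. The LP-relaxation minimizes
$$Z(x)=\sum_j\sum_s w_j(s+p_j)x_{js}$$
over all $x\ge0$ with
$$\sum_s x_{js}=1\qquad(j=1,\dots,n),\tag{1}$$
$$\sum_j\sum_{s=t-p_j+1}^{t}x_{js}\le1\qquad(t=0,\dots,T-1).\tag{2}$$

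A *partial schedule* is a feasible schedule of a subset of the jobs. A *$k$-cut* is an inequality $\sum a_{js}x_{js}\le\beta$ with integral data and $\beta\le k$ that holds for all partial schedules. Let $Z_0$ be the value of the LP-relaxation. For $k\ge1$, let $Z_k$ be its value after all $k$-cuts have been added. Let $\rho_k$ be the supremum of $Z_{IP}/Z_k$ over all instances.

Our upper bound needs only the following inequalities, of which there are at most $nT$:
$$\sum_{s\le t}x_{js}+\sum_{i\ne j}\ \sum_{s=t-p_i+1}^{r_j}x_{is}\le1\qquad(j=1,\dots,n;\ t=r_j,\dots,T-1).\tag{3}$$
They are 1-cuts. At most one job $i$ can start by time $r_j$ and still be running just after time $t$, and such a job prevents job $j$ from starting by time $t$.

**Theorem 1** *If $x\ge0$ satisfies (1), (2), and (3), then $Z_{IP}\le1.449\,Z(x)$. In particular, $\rho_1<1.45$.*

**Theorem 2** $\rho_0\ge e/(e-1)$.

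**Theorem 3** *For every $k\ge1$ we have $\rho_k\ge27/26$. More precisely, there are instances with an arbitrarily large number $n$ of jobs such that $Z_{IP}/Z_k\ge27/26-O(k^2/n)$ for all $k\ge1$ with $k^2\le n-3$.*

## 3 Rounding

We first introduce the notions shared by the two algorithms. Number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$; a smaller index means a higher *priority*. A *prefix* is a set $J=\{1,\dots,m\}$. Put $w_{n+1}/p_{n+1}=0$. For every vector $c$,
$$\sum_jw_jc_j=\sum_{m=1}^n\Big(\frac{w_m}{p_m}-\frac{w_{m+1}}{p_{m+1}}\Big)\sum_{j\le m}p_jc_j .\tag{4}$$
The coefficients in parentheses are nonnegative. It therefore suffices to bound $\sum_{j\in J}p_jC_j$ for every prefix $J$.

The *priority schedule* is the preemptive schedule that always processes the released unfinished job of highest priority. Let $M_j$ be the average of the times at which it processes job $j$, and put
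$$C_j^D=M_j+\tfrac12p_j,\qquad Z_D=\sum_jw_jC_j^D,\qquad Z_P=\sum_jw_jp_j.$$
The number $Z_D$ is the value of the preemptive relaxation studied by Goemans et al. [2002].

Let $B$ be a set of jobs released at or after time $a$, and put $b=\sum_{j\in B}p_j$ and $\sigma^2=\sum_{j\in B}p_j^2$. The work on $B$ is done after time $a$ at rate at most 1, so
$$\sum_{j\in B}p_jC_j^D\ge ab+\tfrac12(b^2+\sigma^2).\tag{5}$$

Both algorithms choose a *dispatch time* $\tau_j\ge r_j$ for each job. The machine takes the jobs in order of dispatch time, with ties broken by priority. It starts each job as soon as that job has been dispatched and its predecessor is complete.

Let $W(t)$ be the amount of dispatched work that is unfinished at time $t$. Suppose that time is counted from a moment at which this amount is $W_0$, and that $A(t)$ further units of work are dispatched by time $t$. The idle time $I(t)$ in $[0,t]$ then satisfies
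$$I(t)=\sup_{0\le v\le t}\big(v-W_0-A(v)\big)^+,\qquad W(t)=W_0+A(t)+I(t)-t,\tag{6}$$
where $z^+=\max\{z,0\}$. The function $I$ is continuous, and it increases only while $W=0$.

### 3.1 A schedule sampled from the LP solution

Let $x\ge0$ satisfy (1), (2), and (3). The simplest idea is to sample a start time for each job from $x$ and to dispatch the job at that time. This can fail badly. A very long job of low priority may be sampled just before many short jobs that have already been released, and it then delays all of them. We therefore let a sampled job promote released jobs of higher priority.

**Sample($x$)**

1. Independently for each job $j$, draw $S_j$ with $\Pr(S_j=s)=x_{js}$, and then draw a *key* $K_j$ uniformly from $[S_j,S_j+p_j]$.
2. Dispatch each job $j$ at time
$$\tau_j=\min\big\{\max\{r_j,S_q\}\ :\ q\ge j,\ K_q\ge K_j\big\}.$$

The choice $q=j$ shows that $\tau_j\le S_j$. Random keys of this kind were used by Schulz and Skutella [2002] and Im and Li [2016], who sequence the jobs by key. Here the keys only decide which jobs are promoted.

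For real $t\ge0$ define
$$y_j(t)=\Pr(S_j\le t<S_j+p_j),\qquad \eta_j(t)=\Pr(K_j\le t),\qquad \bar C_j=E[S_j]+p_j .$$
The key $K_j$ has density $y_j/p_j$, and $\bar C_j=E[K_j]+p_j/2$. By (2), the total load $y=\sum_jy_j$ is at most 1. Integrals without limits are over $[0,\infty)$.

Fix a prefix $J$. Let $y_J=\sum_{j\in J}y_j$ be its load, and let $g=y-y_J$ be the load of the other jobs. For $j\in J$ and $t\ge r_j$, put
$$h_j(t)=\sum_{i\notin J}\Pr(S_i<r_j,\ S_i+p_i>t),$$
and put $h_j(t)=0$ for $t<r_j$. Finally, let $D_j=\int\eta_jh_j\,dt$. This number measures how much job $j$ overlaps, in the LP solution, with jobs outside $J$ that were started before its release date.

The first two lemmas bound the two sources of delay for job $j$.

**Lemma 1** *For $j\in J$, the expected total processing time of the jobs outside $J$ that precede job $j$ is at most $\int(1-\eta_j)g\,dt+\frac32D_j$.*

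**Proof.** Suppose that $i\notin J$ precedes $j$. Since $i>j$, we have $\tau_i<\tau_j$. Let $q\ge i$ attain the minimum that defines $\tau_i$. If $K_j\le K_i$, then $K_j\le K_q$, and hence
$$S_q\le\tau_i<\tau_j\le\max\{r_j,S_q\}.$$
This forces $S_q<r_j$. One of the following therefore holds:

(a) $K_i<K_j$;

(b) $S_i<r_j$ and $K_j\le K_i$;

(c) $S_q<r_j$ and $K_j\le K_i\le K_q$ for some $q>i$.

We multiply the probability of each event by $p_i$ and sum over $i\notin J$. For (a) the result is $\int(1-\eta_j)g\,dt$. Since $\eta_j$ vanishes up to time $r_j$, the result for (b) is
$$\sum_{i\notin J}\sum_{s<r_j}x_{is}\int_s^{s+p_i}\eta_j(t)\,dt=D_j .$$
In (c) the jobs $j$, $i$, and $q$ are distinct, so their samples are independent. We condition on $K_i=t$, take a union bound over $q$, and use $g\le1$. The result is at most
$$\sum_{q\notin J}\sum_{s<r_j}x_{qs}\int_s^{s+p_q}\eta_j(t)\,\frac{s+p_q-t}{p_q}\,dt .$$
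The function $\eta_j$ is nondecreasing. The second factor is decreasing and has average $\frac12$ on the interval of integration. By Chebyshev's integral inequality, the sum is at most $\frac12D_j$. $\square$

**Lemma 2** *The expected idle time before the start of job $j$ is at most*
$$\int(1-\eta_j)(1-y)\,dt+\frac1eE[S_j]+\frac{e+1}{6e}\,p_j .$$

**Proof.** Call a time *uncovered* if it lies in none of the intervals $[S_i,S_i+p_i)$ with $i\ne j$. Since $\tau_i\le S_i$, the work dispatched by time $v$ is at least the measure of the covered times in $[0,v]$. All idle time before job $j$ occurs before $\tau_j\le S_j$. By (6), it is therefore at most the measure of the uncovered times in $[0,S_j]$.

Write $s_j(t)=\Pr(S_j>t)$. By independence, the expectation of this measure is
$$\int s_j\prod_{i\ne j}(1-y_i)\,dt\le\int s_je^{y_j-y}\,dt\le\int s_j\big(1-y+e^{y_j-1}\big)\,dt .$$
The last step holds because the exponential function has slope at most 1 on $[y_j-1,\,y_j-y]$. Since $s_j\le1-\eta_j$ and $\int s_j\,dt=E[S_j]$, it remains to show that
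$$\int s_j(e^{y_j}-1)\,dt\le\frac{e+1}6\,p_j.$$

Let $\varphi(z)=z+(e-2)z(1-z)$, which is increasing on $[0,1]$. We have $e^{z}-1\le z+(e-2)z^2$ on $[0,1]$, and $y_j\le1-s_j$. Hence
$$s_j(e^{y_j}-1)\le y_j\varphi(s_j)\le y_j\varphi(1-\eta_j).$$
As $y_j=p_j\eta_j'$ almost everywhere, the right-hand side integrates to $p_j\int_0^1\varphi(z)\,dz=p_j(e+1)/6$. $\square$

The next lemma is the only place where the cuts are used. It shows that the LP solution pays for all of its overlap by exceeding the preemptive bound.

**Lemma 3** $\displaystyle\sum_{j\in J}p_jD_j\le\sum_{j\in J}p_j(\bar C_j-C_j^D)$.

**Proof.** Let $V(t)=\sum_{j\in J}p_j\eta_j(t)$, and let $V^*(t)$ be the work done on $J$ by time $t$ in the priority schedule. With $p(J)=\sum_{j\in J}p_j$, we have
$$\sum_{j\in J}p_jE[K_j]=\int(p(J)-V)\,dt,\qquad\sum_{j\in J}p_jM_j=\int(p(J)-V^*)\,dt .$$
The right-hand side of the lemma thus equals $\int(V^*-V)\,dt$. It suffices to prove, for each $t$, that
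$$\sum_{j\in J}p_j\eta_j(t)\big(1+h_j(t)\big)\le V^*(t).\tag{7}$$

Let $a\le t$ be the last time at which the priority schedule has completed all jobs of $J$ released strictly before that time. That schedule works on $J$ throughout $[a,t]$, so
$$V^*(t)=\sum_{j\in J:\,r_j<a}p_j+(t-a).$$

Consider first a job $j\in J$ with $r_j<a$. Inequality (3) for $j$ and $\lfloor t\rfloor$ gives $\Pr(S_j\le t)+h_j(t)\le1$. Since $\eta_j(t)\le\Pr(S_j\le t)$, job $j$ contributes at most $p_j(\eta_j(t)+h_j(t))\le p_j$ to (7).

Next, consider the jobs $j\in J$ with $a\le r_j\le t$. For $v\in[r_j,t]$, every interval counted in $h_j(t)$ contains $v$, so $h_j(t)\le g(v)\le1-y_J(v)$. Since $p_j\eta_j(t)=\int_{r_j}^ty_j(v)\,dv$, these jobs together contribute at most
$$\int_a^ty_J(v)\big(2-y_J(v)\big)\,dv\le t-a .$$
Jobs released after $t$ contribute nothing. This proves (7). $\square$

**Lemma 4** *We have $Z_D\le Z(x)$, and the expected cost of Sample($x$) is at most*
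$$\Big(1+\frac1e\Big)Z(x)+\frac32\big(Z(x)-Z_D\big)-\frac{5-e}{6e}\,Z_P .$$

**Proof.** The first claim follows from Lemma 3 and (4), because $D_j\ge0$.

The completion time of a job $j\in J$ consists of work on $J$, work on other jobs, and idle time. In any sequence, the first part contributes $\frac12\big(p(J)^2+\sum_{j\in J}p_j^2\big)$ to $\sum_{j\in J}p_jC_j$. The integrals in Lemmas 1 and 2, multiplied by $p_j$ and summed over $J$, give
$$\int(p(J)-V)(1-y_J)\,dt=\sum_{j\in J}p_jE[K_j]-\tfrac12p(J)^2,$$
where we used $V'=y_J$. These two expressions add up to $\sum_{j\in J}p_j\bar C_j$.

We add the remaining terms of Lemmas 1 and 2, substitute $E[S_j]=\bar C_j-p_j$, and apply Lemma 3. This gives
$$\sum_{j\in J}p_jE[C_j]\le\sum_{j\in J}p_j\Big[\Big(1+\frac1e\Big)\bar C_j+\frac32(\bar C_j-C_j^D)-\frac{5-e}{6e}\,p_j\Big].$$
Now apply (4). $\square$

### 3.2 A schedule with controlled workload

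Lemma 4 has a multiple of $Z_P$ to spare. The second algorithm spends it to obtain a small coefficient of $Z_D$. Put $\delta=0.53$.

**Feedback**

1. Draw independent numbers $U_1,\dots,U_n$ uniformly from $(0,1)$.
2. Run a virtual preemptive machine that always works on the job of highest priority among the released jobs it has not finished. Choose its speed so that $E[W(t)]$ grows at rate $\delta$ whenever it is working.
3. Dispatch job $j$ to the real machine when the virtual machine has processed a fraction $U_j$ of it.

The expectation in Step 2 is over all the $U_j$, so the virtual schedule is deterministic. Dispatching at random fractions of a preemptive schedule is the method of Chekuri, Motwani, Natarajan, and Stein [2001] and Goemans et al. [2002]. The difference here is the variable speed, which amounts to $\delta$ plus the probability that the real machine is busy.

**Lemma 5** *The virtual schedule of Step 2 exists, and $E[W(t)]\le\delta t$ for all $t$.*

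**Proof.** Suppose that the virtual schedule has been constructed up to time $t_0$, and that it must next work on job $j$, of which it has processed a fraction $z_0<1$. Let $\ell(z)$ denote the further time it takes to reach the fraction $z$. By (6), Step 2 requires that
$$(1+\delta)\,\ell(z)=p_j(z-z_0)+E\sup_{z_0\le v\le z}\big(\ell(v)-W(t_0)-p_j\mathbf 1\{z_0<U_j\le v\}\big)^+ .$$

For continuous $\ell$, the supremum is continuous in $z$, because the expression inside it can only jump downwards. After division by $1+\delta$, the right-hand side is thus a contraction on the continuous functions on $[z_0,1]$ with the maximum norm. Its fixed point $\ell$ is strictly increasing, since the right-hand side is. Moreover, $0\le(1+\delta)\ell(z_0)\le\ell(z_0)^+$, so $\ell(z_0)=0$.

We follow $\ell$ until job $j$ is finished or another job is released. At most $2n$ such stages are needed. While the virtual machine is not working, nothing is dispatched and $W$ does not increase. The bound on $E[W(t)]$ follows. $\square$

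Fix a prefix $J$, and consider a maximal interval $[a,a+u]$ in which the virtual machine works on $J$. We call the set $B$ of jobs it processes there a *block*. The virtual machine works on $J$ whenever it can. Hence all jobs of $B$ are released at or after time $a$ and are finished virtually by time $a+u$. In particular, the blocks partition $J$.

For a given block we count time from $a$, and we use $b$, $\sigma^2$, $A$, and $I$ as in (5) and (6). The following lemma bounds the cost of idle time.

**Lemma 6** *For every block $B$,*
$$\sum_{j\in B}p_jE[I(\tau_j)]\le\tfrac12\delta(b^2+\sigma^2)+0.13\,\sigma^2 .$$

**Proof.** Put $X(t)=E[A(t)]$ and $F(t)=E[I(t)]$. For $j\in B$, let $\tau_j'$ be a copy of $\tau_j$ that is independent of everything else, and define
$$Q_j=p_jE[I(u)-I(\tau_j)],\qquad\omega_j=p_jE[I(\tau_j)-I(\tau_j')],\qquad Q=\sum_{j\in B}Q_j\ge0 .$$
The quantity to be bounded is $bF(u)-Q$. The proof has three steps.

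*Step 1: a bound on $F(u)$ in terms of the $\omega_j$.* By (6), the choice of speed gives $X(t)+F(t)=(1+\delta)t$ on $[0,u]$. Therefore
$$\tfrac12\delta F(u)^2=\int_0^u\delta F\,dF=\int_0^uX\,dF+\tfrac12(1+\delta)F(u)^2-(1+\delta)\int_0^ut\,dF .$$
The definitions give $\int_0^uX\,dF=Q+\sum_j\omega_j$ and $E\int_0^uA\,dI=Q$. While $I$ increases we have $W=0$, and hence $t\ge A(t)+I(t)$. It follows that $\int_0^ut\,dF\ge Q+\frac12E[I(u)^2]$. Substituting, we obtain
$$\tfrac12\delta F(u)^2\le\sum_{j\in B}\omega_j-\delta Q-\tfrac12(1+\delta)\operatorname{Var}I(u).\tag{8}$$

*Step 2: a bound on $\omega_j$.* We claim that
$$\omega_j\le\tfrac45Q_j+\tfrac1{100}p_j^2+\tfrac{24}{25}\,p_jE\big[I(u)(2U_j-1)\big].\tag{9}$$
Condition on all $U_i$ with $i\ne j$. We prove (9) for the conditional expectations.

Let $I_j(t)$ be the idle time that would result if job $j$ were never dispatched and all other dispatch times were unchanged. This function is now fixed. By (6),
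$$I(t)=I_j(t)\quad(t\le\tau_j),\qquad I(t)=\max\{I_j(\tau_j),\,I_j(t)-p_j\}\quad(t\ge\tau_j).$$
Let $G=(I_j(u)-I_j(\tau_j))/p_j$, which is a nonnegative, nonincreasing function of $U_j$. Let $G'$ be the same expression with $\tau'_j$ in place of $\tau_j$. Then
$$I(u)=I_j(u)-p_j\min\{G,1\},\qquad I(u)-I(\tau_j)=p_j(G-1)^+,$$
$$I_j(\tau_j')-I(\tau_j')=p_j\min\{1,(G-G')^+\}.$$
Since $I(\tau_j)=I_j(\tau_j)$ has the same mean as $I_j(\tau_j')$, we get $\omega_j=p_j^2E[\min\{1,(G-G')^+\}]$.

For $z\in[0,1)$, put $\pi_0(z)=1$ and $\pi_i(z)=\Pr(G>z+i-1)$ for $i\ge1$. The number $\min\{1,(G-G')^+\}$ is the measure of the set of $z\in[0,1)$ such that $G'\le z+i<G$ for some integer $i\ge0$. Conditioning on the least $i\ge0$ with $G'\le z+i$ gives
$$\omega_j=p_j^2\int_0^1\sum_{i\ge0}(\pi_i-\pi_{i+1})\pi_{i+1}\,dz .$$
Up to a null set, the event $G>z$ is the event $U_j<\pi_1(z)$. We therefore also have
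$$Q_j=p_j^2\int_0^1\sum_{i\ge1}\pi_{i+1}\,dz,\qquad E\big[I(u)(2U_j-1)\big]=p_j\int_0^1\pi_1(1-\pi_1)\,dz .$$
Hence (9) follows once we show that, for every $z$,
$$\tfrac1{25}\pi_1(1-\pi_1)+\sum_{i\ge1}\big(\pi_i-\pi_{i+1}-\tfrac45\big)\pi_{i+1}\le\tfrac1{100}.$$

If $\pi_1\le\frac45$, then no term of the sum is positive, and the inequality is clear. Otherwise at most one term is positive, and that term is at most
$$\big(\pi_1-\tfrac45-\pi_{i+1}\big)\pi_{i+1}\le\tfrac14\big(\pi_1-\tfrac45\big)^2.$$
The function $\frac1{25}\pi(1-\pi)+\frac14(\pi-\frac45)^2$ is convex. Its values at $\pi=\frac45$ and $\pi=1$ are $0.0064$ and $0.01$. This proves (9).

*Step 3: summation.* Let $Y=\sum_{j\in B}p_j(2U_j-1)$. Then $E[Y]=0$ and, by independence, $E[Y^2]=\sigma^2/3$. The inequality between the arithmetic and geometric means gives
$$\tfrac{24}{25}E[I(u)Y]\le\tfrac12(1+\delta)\operatorname{Var}I(u)+\frac{(24/25)^2}{6(1+\delta)}\,\sigma^2 .$$
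We sum (9) over $B$ and insert the result in (8). The variance cancels, and we find
$$\tfrac12\delta F(u)^2\le\Big(\frac1{100}+\frac{0.9216}{9.18}\Big)\sigma^2+\big(\tfrac45-\delta\big)Q\le0.1104\,\sigma^2+\delta^2Q,$$
because $\frac45-\delta=0.27\le0.2809=\delta^2$. Consequently,
$$bF(u)-Q\le\tfrac12\delta b^2+\frac{F(u)^2}{2\delta}-Q\le\tfrac12\delta b^2+\frac{0.1104}{\delta^2}\,\sigma^2 .$$
Since $0.1104/\delta^2<0.395=\frac12\delta+0.13$, the lemma follows. $\square$

**Lemma 7** *The expected cost of Feedback is at most $1.53\,Z_D+0.13\,Z_P$.*

**Proof.** Consider a block $B$ that begins at time $a$. The completion time of $j\in B$ is the sum of $a$, the workload at time $a$, the idle time $I(\tau_j)$, and the processing times of the jobs of $B$ up to and including $j$. By Lemmas 5 and 6 and by (5),
$$\sum_{j\in B}p_jE[C_j]\le(1+\delta)\Big(ab+\tfrac12(b^2+\sigma^2)\Big)+0.13\,\sigma^2\le\sum_{j\in B}p_j\big(1.53\,C_j^D+0.13\,p_j\big).$$
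Sum over the blocks of each prefix and apply (4). $\square$

### 3.3 The better of the two schedules

**Proof of Theorem 1.** Both algorithms produce feasible schedules, so each expected cost is at least $Z_{IP}$. Adding the bounds of Lemmas 4 and 7 gives
$$2Z_{IP}\le\Big(\frac52+\frac1e\Big)Z(x)+0.03\,Z_D+\Big(0.13-\frac{5-e}{6e}\Big)Z_P .$$
We have $(5-e)/(6e)>0.139$ and $Z_D\le Z(x)$. Hence $2Z_{IP}\le(2.53+1/e)\,Z(x)\le2.898\,Z(x)$. $\square$

Feedback serves as an existence proof, and we make no claim about its running time. A weaker bound is attained by efficient rounding. Goemans et al. [2002] give a randomized polynomial-time algorithm with expected cost at most $1.6853\,Z_D$. Combine this bound with Lemma 4, using weights in the ratio $1.5:1.6853$. The terms in $Z_D$ cancel, so the better of their schedule and Sample($x$) has expected cost at most
$$\frac{1.6853\,(2.5+1/e)}{3.1853}\,Z(x)<1.518\,Z(x).$$
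This factor is already smaller than $e/(e-1)$.

## 4 Limits on the quality of the lower bounds

### 4.1 The relaxation without cuts

The example of Goemans et al. [2002] has one long job and many very short jobs with exponentially decreasing weights. The nonpreemptive relaxation can imitate preemption on it by spreading each short job thinly.

**Proof of Theorem 2.** Let $N$ be large and let $T=2N^2$. There is a long job with processing time $N^2$, release date 0, and weight 1. For $i=0,\dots,N-1$ there is a unit job with release date $iN$ and weight $e^{1-i/N}/N$.

Give the long job the value $1-1/N$ at start time 0 and the value $1/N$ at start time $N^2$. Give unit job $i$ the value $1/N$ at each of the start times $iN,\dots,iN+N-1$. This solution satisfies (1) and (2), and so
$$\frac{Z_0}{N^2}\le1+\int_0^1te^{1-t}\,dt+O(1/N)=e-1+O(1/N).$$

Now consider a schedule in which the long job starts at time $\theta N^2$. No unit job is completed before its release date, and those released at or after $\theta N^2$ are completed after $(\theta+1)N^2$. Suppose that $\theta\le1$. Up to an error $O(1/N)$ that is uniform in $\theta$, the cost divided by $N^2$ is at least
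$$(\theta+1)+(e-2)+\int_\theta^1e^{1-t}(\theta+1-t)\,dt=e,$$
because the integral equals $1-\theta$. If $\theta>1$, the first two terms alone exceed $e$. Hence $Z_{IP}/N^2\ge e-O(1/N)$. $\square$

### 4.2 The relaxation with all $k$-cuts

A $k$-cut can keep track of only a few jobs and time periods individually. We exploit this by averaging two fractional solutions, one of which overloads the machine with many unit jobs.

**Proof of Theorem 3.** Let $N\ge k^2$ be a multiple of 3, and let $T=6N$. There are $n=N+3$ jobs.

| jobs | processing time | release date | weight |
|---|---|---|---|
| one long job | $N$ | $0$ | $6$ |
| $N$ short jobs | $1$ | $0$ | $8/N$ each |
| first marker | $1$ | $N$ | $2$ |
| second marker | $1$ | $4N/3+1$ | $3$ |

*The optimal value.* Suppose that the long job starts at time $\theta N$. At most $\theta N$ short jobs precede it, so the short jobs cost at least $(4+8(1-\theta)^+)N$. The first marker follows the long job if $\theta\le1$, and the second does so if $\theta\le4/3$. Listing the terms in the order of the table, the cost divided by $N$ is at least
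$$\begin{array}{ll}
6(\theta+1)+(12-8\theta)+2(\theta+1)+4=24&\text{if }\theta\le1,\\
6(\theta+1)+4+2+3(\theta+1)\ge24&\text{if }1<\theta\le4/3,\\
6(\theta+1)+4+2+4\ge24&\text{if }\theta>4/3.
\end{array}$$
Thus $Z_{IP}\ge24N$.

*A fractional solution.* Let $L=\{0,\dots,N-1\}$ and $R=\{N+1,\dots,4N/3\}$. Define $\hat x$ as follows.

- Both markers start at their release dates.
- The long job has value $\frac13$ at the *early* start time 0 and value $\frac23$ at the *late* start time $4N/3+2$.
- Each short job has value $2/(3N)$ at each time in $L$ and value $1/N$ at each time in $R$.

Then $\hat x$ satisfies (1) and (2), and
$$\frac{Z(\hat x)}N=6\cdot\frac{17}9+8\cdot\frac{13}{18}+2+4+O(1/N)=\frac{208}9+O(1/N).$$

Let $x^f$ be a schedule that processes all jobs consecutively from time $3N$ onwards. Put $\varepsilon=k^2/N$ and $x=(1-\varepsilon)\hat x+\varepsilon x^f$. Then $x$ satisfies (1) and (2), and $Z(x)/N=208/9+O(k^2/N)$. Since $24/(208/9)=27/26$, it remains to show that $x$ satisfies every $k$-cut $ax\le\beta$. We may assume that $a\ge0$: partial schedules are closed under removal of jobs, so replacing negative coefficients by zero gives a $k$-cut that is at least as strong.

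*The violation by $\hat x$ is at most $\varepsilon$.* Let $c$ be the sum of the coefficients of the two markers at their release dates and of the early start of the long job. Define $c'$ in the same way with the late start.

With the early start, every matching of short jobs to times in $R$ yields a partial schedule. Such a matching therefore has $a$-weight at most $\beta-c$. With the late start, the same holds for $L\cup R$ and $\beta-c'$.

By the theorem of Egerváry [1931], for nonnegative integral edge weights the maximum weight of a bipartite matching equals the minimum total value of nonnegative integral vertex labels whose sum on each edge is at least its weight. Hence there are nonnegative integers $u_j,v_t,u'_j,v'_t$ such that, for all short jobs $j$,
$$a_{jt}\le u_j+v_t\quad(t\in R),\qquad c+\sum_ju_j+\sum_{t\in R}v_t\le\beta,$$
$$a_{jt}\le u'_j+v'_t\quad(t\in L\cup R),\qquad c'+\sum_ju'_j+\sum_{t\in L\cup R}v'_t\le\beta .$$

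For $t\in R$ we have
$$a_{jt}\le u_j+\tfrac13v_t+\tfrac23v'_t+v_t\,\mathbf 1\{u'_j>0\}.$$
If $u_j'>0$, this follows from the first bound on $a_{jt}$. If $u'_j=0$, it follows by averaging the two bounds with weights $\frac13$ and $\frac23$. At most $k$ jobs have $u'_j>0$, and $\sum_tv_t\le k$. Using this inequality on $R$ and $a_{jt}\le u'_j+v'_t$ on $L$, we obtain
$$a\hat x\le\frac13\Big(c+\sum_ju_j+\sum_{t\in R}v_t\Big)+\frac23\Big(c'+\sum_ju'_j+\sum_{t\in L\cup R}v'_t\Big)+\frac{k^2}N\le\beta+\varepsilon .$$

*The point $x$ satisfies the cut.* If $ax^f\le\beta-1$, then
$$ax\le(1-\varepsilon)(\beta+\varepsilon)+\varepsilon(\beta-1)\le\beta.$$
Otherwise $ax^f=\beta$, by integrality. All intervals used by $\hat x$ end by time $3N$. Moving one job of $x^f$ to a start time that it has in $\hat x$ therefore gives another feasible schedule, so the move cannot increase the coefficient of that job. By (1), it follows that $a\hat x\le ax^f=\beta$, and again $ax\le\beta$. $\square$

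## 5 Conclusions

For $1|r_j|\sum w_jC_j$ with nonnegative weights and the horizon of Section 2, we have shown that
$$\frac{27}{26}\le\rho_k\le\rho_1<1.45<\frac e{e-1}\le\rho_0\qquad(k\ge1).$$
The cuts with right-hand side 1 thus improve the worst case, and the inequalities (3), of which there are at most $nT$, suffice for this. On the other hand, a family of integral inequalities for partial schedules that drives the ratio to 1 on large instances must use right-hand sides of order at least $\sqrt n$.

We have not determined $\rho_1$, and we do not expect either of our bounds on it to be tight. We also do not know whether $\rho_2<\rho_1$, that is, whether the further gain observed for cuts with right-hand side 2 has a worst-case counterpart.
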